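# Revenue Management without Exploration under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a firm that fits a Markov chain choice model to its own sales, offers the subsets of products recommended by the choice-based linear program, and refits, without ever experimenting. The resulting data need not identify the model. We show that they can still certify the decisions. We assume that customers follow some Markov chain choice model, that each product uses at most one unit of each resource, and that the capacities per customer are random with a density bounded below on the unit cube. If a fitted model predicts correctly on the subsets that its own policy offers, then this policy attains the optimal value of the true linear program over the products that the fitted model finds useful. Thus, the only error that can go undetected is to write off a product altogether. We also bound the loss by a constant times the prediction error on the offered subsets. It follows that maximum likelihood estimation over a compact set of candidates containing the truth has expected loss $O(\sqrt K\log K)$ over $K$ selling seasons, with a constant that depends on the instance. This loss is measured in the linear program, against the products whose fitted benefit reaches a fixed positive threshold. If every candidate strictly prefers to offer all products when capacity is ample, then the bound holds against the unrestricted optimum.

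---

A firm that uses a choice model usually estimates it from sales generated by its own earlier decisions. These decisions were made to earn revenue, so they cover few of the possible subsets of products. This creates the risk of a wrong model that sustains itself. Such a model recommends certain subsets, predicts their sales correctly, and is never contradicted, because the subsets on which it is wrong are never offered.

The work of Feldman and Topaloglu (2017) makes this risk concrete for the Markov chain choice model. Their estimation experiments use random subsets, with each product included with probability one half. Their policies offer something very different. With one resource, the optimal subsets form a single nested chain, and over a network, each solution produced by their algorithm is a chain. A chain on $n$ products reveals at most $n(n+1)/2$ purchase probabilities, whereas the model has $n^2$ free parameters.

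In this paper, we ask whether a fitted Markov chain choice model can be trusted when it has been checked only on the subsets that it recommends. We call a model that passes this check *self-confirming*.

**Contributions.** We consider networks in which each product uses at most one unit of each resource. The true choice model is a Markov chain, and the capacities per customer vary over the whole unit cube. We measure performance in the deterministic linear program.

First, we show that a self-confirming model attains the true optimum over the products that it finds useful (Theorem 5). The model may be wrong about subsets that it never offers, but none of those made up of these products can do better. The proof works in the space of bid prices. Correct predictions on both sides of a switch between two subsets force the true value of a customer to be continuous and locally convex across the switch. These local facts combine into a global certificate of optimality (Theorem 3).

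Second, we show that the loss is at most a constant times the prediction error on the offered subsets, uniformly over a compact set of fitted models (Theorem 5). Here, the benchmark uses the products whose fitted benefit reaches a fixed positive threshold. We make no nondegeneracy or identifiability assumption. The main difficulty is that fitted models can approach ties, and we handle it by a geometric argument on the reduced linear program of Feldman and Topaloglu (Lemma 4). For one resource, we give an explicit constant and remove the threshold (Theorem 8).

Third, we analyze repeated estimation. If purchase probabilities are observed exactly, then at most $n^2$ successive fits fail to be self-confirming (Theorem 6). If individual purchases are observed, then maximum likelihood estimation has expected loss $O(\sqrt K\log K)$ over $K$ seasons against the benchmark just described (Theorem 7). Counterexamples show that we cannot drop the restriction to useful products, the unit consumptions, the Markov chain assumption or the variation in capacities.

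**Related Literature.** Blanchet et al. (2016) analyze the Markov chain choice model and solve its assortment problem by dynamic programming. Feldman and Topaloglu (2017) give a compact form of the linear program of Gallego et al. (2004) and Liu and van Ryzin (2008) under this model. Efficient subsets go back to Talluri and van Ryzin (2004). The formula for the effect of adding one product underlies the algorithms of Désir et al. (2020) and the greedy construction of the efficient chain in Ma (2019), which is the nearest structural precursor of our single resource result. These optimization results take the parameters as known.

Blanchet et al. (2016) identify the parameters from subsets of sizes $n-1$ and $n$, and Gupta and Hsu (2017) do so from other pairs of consecutive sizes. The learning algorithms of Gallego and Lu (2021) and Li et al. (2025) include deliberate exploration. We use no designed subsets and do not recover the parameters. Under general ranking-based models, Sturt (2021) shows that fitting to revenue-ordered subsets and then optimizing can be harmful.

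Cooper et al. (2006) show that repeated estimation of a misspecified model can make revenues spiral down. Even under correct specification, estimates may settle on a model that is correct only under its own decisions, as in Borkar and Varaiya (1979) and Keskin and Zeevi (2018). We borrow the term self-confirming from Fudenberg and Levine (1993). In den Boer and Zwart (2015) and Bastani et al. (2021), natural variation in inventories or covariates replaces exploration by identifying the parameters. Our result is closer in spirit to the self-tuning regulator of Åström and Wittenmark (1973), whose control can be right while its estimates are wrong. Slivkins et al. (2025) show that, for finite classes of bandit models, a greedy algorithm succeeds exactly when no self-confirming model recommends a suboptimal decision. We establish a property of this kind for a continuous class of models with resource constraints.

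**Organization.** Section 1 defines the fitted policy and its loss. Section 2 collects properties of bid prices. Section 3 gives the optimality certificate, and Section 4 shows that the fitted policy offers the subsets that the certificate needs. Section 5 proves the main theorem. Section 6 treats repeated estimation and Section 7 treats a single resource. Section 8 gives the counterexamples and Section 9 concludes.

## 1 The Fitted Policy

The products are $N=\{1,\ldots,n\}$ and the resources are $M=\{1,\ldots,m\}$. Product $j$ has revenue $r_j>0$, and we let $\bar r=\max_j r_j$. It uses $a_{q,j}\in\{0,1\}$ units of resource $q$, and it uses at least one resource. We write $A=(a_{q,j})$.

A *model* is a pair $\theta=(\lambda,\rho)$ with $\lambda_j>0$, $\sum_j\lambda_j<1$, $\rho_{j,i}\ge0$ and $\sum_i\rho_{j,i}<1$ for all $j$. A customer starts at product $j$ with probability $\lambda_j$. She buys the product that she is visiting if it is offered. If it is not, then she moves from $j$ to $i$ with probability $\rho_{j,i}$. The remaining probabilities correspond to leaving. When the subset $S$ is offered, the purchase probabilities $P_S=(P_{j,S})_{j\in N}$ and the expected numbers of visits to unavailable products $R_S=(R_{j,S})_{j\in N}$ form the unique solution to

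$$P_S+R_S=\lambda+\rho^\top R_S,\qquad P_{j,S}=0\ \ \forall\, j\notin S,\qquad R_{j,S}=0\ \ \forall\, j\in S. \tag{Balance}$$

We have $P_{j,S}\ge\lambda_j$ for $j\in S$ and $R_{j,S}\ge\lambda_j$ for $j\notin S$. We write $P_S(\theta)$ when the model needs to be specified. The true model is $\theta^*$.

Let $c\in\mathbb R^m_+$ be the vector of capacities per customer. If only the products in $U\subset N$ may be offered, then the choice-based linear program is

$$Z_U(c;\theta)=\max_{u\ge0}\Big\{\sum_{S\subset U}u_S\,r^\top P_S(\theta)\ :\ \sum_{S\subset U}u_S\,AP_S(\theta)\le c,\ \ \sum_{S\subset U}u_S=1\Big\}. \tag{Choice Based}$$

We omit the subscript when $U=N$. Let $\mathcal H(\theta)=\{(x,z)\in\mathbb R_+^{2n}:x+z=\lambda+\rho^\top z\}$ and consider

$$\max\big\{r^\top x\ :\ (x,z,s)\in\mathcal H(\theta)\times\mathbb R^m_+,\ \ Ax+s=c\big\}. \tag{Reduced}$$

We use the following results of Feldman and Topaloglu (2017, Lemmas 1 and 10, Theorems 7 and 9). The set $\mathcal H(\theta)$ is the convex hull of the points $(P_S,R_S)$. The Reduced linear program has optimal value $Z(c;\theta)$. If an optimal $(x,z)$ is written as a convex combination $\sum_S u_S(P_S,R_S)$, then $u$ is optimal for the Choice Based linear program. Their Dimension Reduction algorithm finds such a combination on a nested chain.

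The *fitted policy* of a model $\theta$ solves the Reduced linear program, breaks ties by taking the lexicographically largest $x$, and applies the Dimension Reduction algorithm. We denote the result by $u(c;\theta)$.

Capacities relative to demand differ from one selling season to another. We model $c$ as random, and we assume that there is $f>0$ with $\Pr\{c\in B\}\ge f\operatorname{vol}(B)$ for all Borel sets $B\subset[0,1]^m$. The probability that the fitted policy offers $S$ and its *prediction error* are

$$\nu_S(\theta)=\mathbb E\,[u_S(c;\theta)],\qquad e(\theta)=\sum_{S\subset N}\nu_S(\theta)\,\|P_S(\theta)-P_S(\theta^*)\|_1 .$$

A subset $S$ is *confirmed* for $\theta$ if $P_S(\theta)=P_S(\theta^*)$. The model $\theta$ is *self-confirming* if $e(\theta)=0$.

The true sales under the fitted policy are $x^*(c;\theta)=\sum_S u_S(c;\theta)P_S(\theta^*)$. These sales may exceed the capacities, so we charge the largest revenue $\bar r$ for each unit of excess. The loss against the products in $U$ is

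$$\operatorname{Loss}_U(\theta)=\mathbb E\Big[\Big(Z_U(c;\theta^*)-r^\top x^*(c;\theta)+\bar r\,\big\|(Ax^*(c;\theta)-c)^+\big\|_1\Big)^+\Big].$$

Lastly, the *benefit* of product $j$ under $\theta$ is $b_j(\theta)=\max_{c\in[0,1]^m}\{Z(c;\theta)-Z_{N\setminus\{j\}}(c;\theta)\}$. The *useful* products are $U(\theta)=\{j:b_j(\theta)>0\}$. For $\eta>0$, we let $U_\eta(\theta)=\{j:b_j(\theta)\ge\eta\}$.

## 2 Bid Prices and Efficient Subsets

For bid prices $\pi\in\mathbb R^m_+$, the net revenues are $w(\pi)=r-A^\top\pi$. Let $\Phi_U(\pi;\theta)=\max_{S\subset U}w(\pi)^\top P_S(\theta)$. By duality,

$$Z_U(c;\theta)=\min_{\pi\in[0,\bar r]^m}\big\{c^\top\pi+\Phi_U(\pi;\theta)\big\}. \tag{Dual}$$

To justify the upper bound on $\pi$, note that removing products cannot lower the sales of the remaining ones. So, only products with positive net revenues matter in $\Phi_U$, and raising $\pi_q$ beyond $\bar r$ does not change $\Phi_U$. The Dual formula shows that $Z_U$ is jointly continuous in $(c,\theta)$ and that $b_j$ is continuous.

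Let $v_S(\pi)\in\mathbb R^n$ be the solution to $v_j=w_j(\pi)$ for $j\in S$ and $v_j=(\rho v)_j$ for $j\notin S$. Its component $v_{j,S}(\pi)$ is the expected net revenue from a customer who is visiting $j$, so $\lambda^\top v_S(\pi)=w(\pi)^\top P_S$. The advantage of selling $j$ over letting the customer move on is

$$d_{j,S}(\pi)=w_j(\pi)-(\rho\,v_S(\pi))_j .$$

Both $v_S$ and $d_{j,S}$ are affine in $\pi$. We say that $S$ is *optimal at* $\pi$ if it attains $\Phi(\pi;\theta)$. The following lemma consists mostly of standard facts. Its last part is where unit consumptions are essential.

**Lemma 1** *The following statements hold under any model.*

*(a) If $v_j\ge w_j(\pi)$ for all $j\in S$ and $v_j\ge(\rho v)_j$ for all $j\notin S$, then $v\ge v_S(\pi)$.*

*(b) The subsets that are optimal at $\pi$ form an interval $\{S:I\subset S\subset J\}$ and share the same vector $v_S(\pi)\ge0$. Each of them satisfies $d_{j,S}(\pi)\ge0$ for $j\in S$ and $d_{j,S}(\pi)\le0$ for $j\notin S$, with equality for $j\in J\setminus I$.*

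*(c) For $j\notin S$, we have $w(\pi)^\top(P_{S\cup\{j\}}-P_S)=P_{j,S\cup\{j\}}\,d_{j,S}(\pi)$ and $\|v_{S\cup\{j\}}(\pi)-v_S(\pi)\|_\infty\le|d_{j,S}(\pi)|$.*

*(d) If $a_{q,j}=1$, then $\partial d_{j,S}/\partial\pi_q\le-(1-\sum_i\rho_{j,i})<0$ for every $S$. Consequently, $AP_{S\cup\{j\}}\ne AP_S$ for $j\notin S$.*

*Proof.* For (a), the vector $y=v-v_S(\pi)$ is nonnegative on $S$ and satisfies $y_j\ge(\rho y)_j$ outside $S$. Since the row sums of $\rho$ are below one, its smallest component cannot be negative.

For (b), the map $v\mapsto\max\{w(\pi),\rho v\}$ is a contraction. Let $v^\circ$ be its fixed point, $I=\{j:w_j(\pi)>(\rho v^\circ)_j\}$ and $J=\{j:w_j(\pi)\ge(\rho v^\circ)_j\}$. By (a), we have $v^\circ\ge v_S(\pi)$ for all $S$, and in particular $v^\circ\ge v_\varnothing(\pi)=0$. We have $v^\circ=v_S(\pi)$ exactly when $I\subset S\subset J$. Since $\lambda>0$, these are the optimal subsets.

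For (c), adding $j$ affects only the customers who now buy $j$. Each of them brings $w_j(\pi)$ in place of an expected $(\rho v_S(\pi))_j$.

For (d), $-\partial v_{i,S}/\partial\pi_q$ is the expected consumption of resource $q$ by a customer who is visiting $i$, which is at most one. This gives the inequality. The last claim follows by differentiating the identity in (c) with respect to $\pi_q$. $\square$

The *cell* of $S$ is the polyhedron of all $\pi\ge0$ at which $S$ is optimal. We call $S$ *efficient* if its cell has nonempty interior. By Lemma 1(b) and (d), the optimal subset is unique outside finitely many hyperplanes. The cells of the efficient subsets therefore cover $\mathbb R^m_+$. Moreover, an efficient subset is uniquely optimal in the interior of its cell, because a tie at an interior point would extend to an open set.

*The union of the efficient subsets is $U(\theta)$.* Indeed, if no efficient subset contains $j$, then $\Phi_{N\setminus\{j\}}=\Phi$ and $b_j(\theta)=0$. If an efficient subset $S$ contains $j$, then we take $\pi$ in the interior of its cell and $c=AP_S$ to get $Z(c)\ge c^\top\pi+\Phi(\pi)>c^\top\pi+\Phi_{N\setminus\{j\}}(\pi)\ge Z_{N\setminus\{j\}}(c)$.

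Two efficient subsets $S$ and $T$ are *neighbors* if their cells intersect in a set of dimension $m-1$, which we call their *boundary*. The boundary spans the hyperplane $\{\pi:w(\pi)^\top(P_S-P_T)=0\}$, and the two cells lie on opposite sides of it. A segment or ray in general position avoids all intersections of smaller dimension, so it passes from each cell to a neighboring one. The empty set is efficient, but it is not optimal at $\pi=0$. Thus, there are at least two efficient subsets, and each one has a neighbor.

## 3 A Certificate of Optimality

A *bridge* between neighbors $S$ and $T$ is a sequence of subsets leading from $S$ to $T$, in which consecutive subsets differ by one product and every subset is optimal throughout the boundary. When $S$ and $T$ differ by one product, the pair is itself a bridge. A bridge is *confirmed* if all of its subsets are.

In this section, cells, neighbors and bridges refer to a fitted model $\theta$, whereas $v_S$, $d_{j,S}$ and $\rho$ refer to the **true** model. We begin with what one confirmed bridge reveals.

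**Lemma 2** *Let $S$ and $T$ be neighbors with a confirmed bridge. On their boundary, we have $v_S=v_T$, and $d_{j,S}=0$ for every $j$ that belongs to exactly one of $S$ and $T$. Furthermore, $v_S\ge v_T$ on the cell of $S$.*

*Proof.* Fix $\pi$ on the boundary. Two consecutive subsets of the bridge have the same expected net revenue under $\theta$. Since they are confirmed, the same is true under $\theta^*$. By Lemma 1(c), their true value vectors coincide at $\pi$. Hence, $v_S(\pi)=v_T(\pi)$. If $j$ belongs to exactly one of $S$ and $T$, then component $j$ of this common vector equals both $w_j(\pi)$ and $(\rho v_S(\pi))_j$, so $d_{j,S}(\pi)=0$.

For such a product $j$, the fitted counterpart of $d_{j,S}$ also vanishes on the boundary, by Lemma 1(b). Thus, the true and fitted advantages are affine functions that vanish on the same hyperplane. By Lemma 1(d), both strictly decrease in the bid price of a resource used by $j$. So, one is a positive multiple of the other. Lemma 1(b) for the fitted model now implies that, on the cell of $S$, we have $d_{j,S}\ge0$ for $j\in S\setminus T$ and $d_{j,S}\le0$ for $j\in T\setminus S$.

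These inequalities say that $v_{j,S}\ge(\rho v_S)_j$ for $j\in S\setminus T$ and $v_{j,S}\ge w_j$ for $j\in T\setminus S$. For all other products, $v_S$ satisfies the equations that define $v_T$. Lemma 1(a) gives $v_S\ge v_T$. $\square$

Lemma 2 compares only subsets that have been observed. The next theorem extends the comparison to subsets that may never have been offered.

**Theorem 3** *Assume that every pair of neighbors under $\theta$ has a confirmed bridge. If $S$ is efficient under $\theta$ and $\pi$ is in its cell, then $w(\pi)^\top P_S(\theta^*)=\Phi_{U(\theta)}(\pi;\theta^*)$.*

*Proof.* By continuity, it is enough to consider almost every $\pi$ in the interior of the cell of $S$.

First, we show that $v_{j,S}(\pi)\ge w_j(\pi)$ for all $j\in U(\theta)$. Choose an efficient subset $T$ that contains $j$. For almost every $\pi'$ in the cell of $T$, the segment from $\pi$ to $\pi'$ passes through the cells of subsets $S=S^0,S^1,\ldots,S^p=T$, with consecutive subsets being neighbors. Consider the function on this segment that equals $v_{j,S^\ell}$ in the cell of $S^\ell$. By Lemma 2, it is continuous. By the same lemma, $v_{j,S^\ell}\ge v_{j,S^{\ell+1}}$ just before the point where these two pieces meet, so the slope does not decrease at that point. The function is therefore convex and lies above the affine extension of its last piece. This gives $v_{j,S}(\pi)\ge v_{j,T}(\pi)=w_j(\pi)$.

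Second, we show that $v_{j,S}(\pi)\ge(\rho v_S(\pi))_j$ for all $j\in N$. For $j\notin S$, equality holds by definition. For $j\in S$, we need $d_{j,S}(\pi)\ge0$. Choose a resource $q$ used by $j$ and increase $\pi_q$. For almost every $\pi$, the resulting ray passes from each cell to a neighboring one. Eventually $w_j$ becomes negative, and then no optimal subset contains $j$ by Lemma 1(b). Let $S=S^0,\ldots,S^p$ be the subsets along the ray, up to the first one that omits $j$. The function that equals $d_{j,S^\ell}$ in the cell of $S^\ell$ is continuous by Lemma 2 and decreasing by Lemma 1(d). It vanishes at the boundary between $S^{p-1}$ and $S^p$ by Lemma 2. Hence, it is nonnegative at $\pi$.

By these two claims and Lemma 1(a), we have $v_S(\pi)\ge v_T(\pi)$ for every $T\subset U(\theta)$. Multiplying by the true arrival probabilities completes the proof. $\square$

## 4 Subsets Offered by the Fitted Policy

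To use Theorem 3, we need the fitted policy to offer a bridge between every pair of neighbors. For estimation from noisy data, we also need the offer probabilities to stay away from zero along a converging sequence of models, even if the limit has ties. The following lemma gives both properties.

**Lemma 4** *Let the models $\theta_k$ converge to a model $\bar\theta$. There exist a subsequence and $\kappa>0$ such that every pair of neighbors under $\bar\theta$ has a bridge, each of whose subsets $S$ satisfies $\nu_S(\theta_k)\ge\kappa$ along the subsequence.*

*Proof.* We proceed in four steps.

**Step 1: Selected faces.** A face of $\mathcal H(\theta)\times\mathbb R^m_+$ is obtained by imposing $z_j=0$ for $j\in I$, $x_j=0$ for $j\notin J$ and $s_q=0$ for $q\notin Q$. Since $x+z\ge\lambda>0$, the face is nonempty exactly when $I\subset J$. It then consists of the convex combinations of the points $(P_S,R_S)$ with $I\subset S\subset J$, together with slacks supported on $Q$. We say that these subsets $S$ *belong* to the face. We identify a face with its label $F=(I,J,Q)$, so that faces and their intersections have the same meaning under all models.

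The *image* of a point $(x,z,s)$ is $Ax+s$, and $C_F(\theta)$ is the image of the face $F$. This image is closed. By holding the weights and slacks fixed, we associate with each point of $F$ under $\bar\theta$ a *counterpart* under $\theta_k$, which converges to it. In particular, $C_F(\theta_k)\to C_F(\bar\theta)$ in Hausdorff distance.

Call a point *selected* if the fitted policy chooses it when $c$ is its image. If a point $y$ in the relative interior of a face is selected, then every point $y'$ of that face is selected. Otherwise, some $y''$ with the same image as $y'$ has a lexicographically larger value of $(r^\top x,x)$. In that case, $y+\epsilon(y''-y')$ is feasible and better than $y$ for small $\epsilon>0$.

Passing to a subsequence, we can assume that the family $\mathcal F$ of nonempty faces consisting of selected points is the same for all $\theta_k$. This family has three properties.

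(i) For each $k$, the images $C_F(\theta_k)$ with $F\in\mathcal F$ cover $\mathbb R^m_+$.

(ii) If $F,F'\in\mathcal F$ and $c\in C_F(\theta_k)\cap C_{F'}(\theta_k)$, then $F\cap F'\in\mathcal F$ and $c\in C_{F\cap F'}(\theta_k)$. This is because only one point with image $c$ is selected.

(iii) Under $\bar\theta$, each point of a face in $\mathcal F$ is optimal for the Reduced linear program at its image. This follows by taking limits of counterparts and using the continuity of $Z$.

**Step 2: Solid faces.** Call $F\in\mathcal F$ *solid* if $C_F(\bar\theta)$ has nonempty interior. We claim that $\liminf_k\nu_S(\theta_k)>0$ whenever $S$ belongs to a solid face $F$.

For $T\ne S$, we have $\sum_{j\in S}R_{j,T}+\sum_{j\notin S}P_{j,T}\ge\min_j\lambda_j$. Thus, every convex combination $(x,z)=\sum_Tu_T(P_T,R_T)$ satisfies

$$1-u_S\le\frac{\sum_{j\in S}z_j+\sum_{j\notin S}x_j}{\min_j\lambda_j}.$$

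Under $\bar\theta$, choose $m+1$ points of $F$ with affinely independent images. Contract them toward $(P_S,R_S,0)$ until the right side above is below $1/2$ at each of them and their images lie in $[0,1)^m$. For large $k$, their counterparts have the same properties and span a simplex of selected points. The volume of its image converges to a positive number, and $u_S(c;\theta_k)\ge1/2$ on this image. The claim follows from the lower bound on the density of $c$.

**Step 3: The face between two neighbors.** In this step, all quantities refer to $\bar\theta$. Let $S$ and $T$ be neighbors and let $\pi$ be in the relative interior of their boundary. We have $\pi>0$, since the hyperplane that separates their cells is not a coordinate hyperplane. Let $G$ be the face with zero slacks whose subsets are those optimal at $\pi$. Let $E$ be the segment from $AP_S$ to $AP_T$.

If $S'$ belongs to $G$, then the affine function $w(\cdot)^\top(P_S-P_{S'})$ is nonnegative on the boundary and vanishes at $\pi$. So, it vanishes on the whole boundary, and $S'$ is optimal there. This function must then equal $t\,w(\cdot)^\top(P_S-P_T)$ for some scalar $t$. Since $S$ and $T$ are uniquely optimal in the interiors of their cells, we have $t\in[0,1]$, with $t=0$ only for $S'=S$ and $t=1$ only for $S'=T$. Thus, $AP_{S'}\in E$, and only $S$ and $T$ map to the endpoints.

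Any point $(x,z,s)$ with image $c$ satisfies

$$r^\top x=c^\top\pi+w(\pi)^\top x-\pi^\top s\le c^\top\pi+\Phi(\pi),$$

with equality exactly on $G$. For $c\in E$, a mixture of $S$ and $T$ attains equality. Property (iii) now has the following consequence. If $F\in\mathcal F$ and $C_F(\bar\theta)$ meets $E$, then some subset belongs to both $F$ and $G$. If $C_F(\bar\theta)$ contains $AP_S$, then $S$ belongs to $F$, and likewise for $T$.

**Step 4: Constructing the bridge.** We shift $E$ to $E'=E+\xi$, where $\xi>0$ satisfies two requirements.

- The vector $\xi$ is small enough that every $C_F(\bar\theta)$ meeting $E'$ also meets $E$, and every $C_F(\bar\theta)$ containing an endpoint of $E'$ contains the corresponding endpoint of $E$.
- If $F\in\mathcal F$ is not solid and $C_F(\bar\theta)$ contains two distinct points of $E$, then $C_F(\bar\theta)$ does not meet $E'$.

The first requirement can be met because there are finitely many images and they are closed. For the second, the affine hull of such an image is a proper affine subspace that contains $E$. It is enough that $\xi$ is not parallel to any of these finitely many subspaces.

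Fix $k$ so large that whenever $C_F(\theta_k)$ meets $E'$ or contains one of its endpoints, $C_F(\bar\theta)$ does the same. By (i) and the connectedness of $E'$, there are faces $F^1,\ldots,F^p\in\mathcal F$ whose images under $\theta_k$ lead from $AP_S(\bar\theta)+\xi$ to $AP_T(\bar\theta)+\xi$, with consecutive images sharing a point of $E'$. By (ii), the image of $F^\ell\cap F^{\ell+1}$ under $\theta_k$ meets $E'$. So, its image under $\bar\theta$ meets $E$. By Step 3, some subset $S^\ell$ belongs to $F^\ell$, $F^{\ell+1}$ and $G$. In the same way, $S^0=S$ belongs to $F^1$ and $S^p=T$ belongs to $F^p$.

Suppose that $S^{\ell-1}\ne S^\ell$. The subsets that belong to both $F^\ell$ and $G$ form an interval, so we can move from $S^{\ell-1}$ to $S^\ell$ inside this interval, one product at a time. By Lemma 1(d), a single move produces two distinct points of $E$ in $C_{F^\ell}(\bar\theta)$. Since this image also meets $E'$, the second requirement on $\xi$ implies that $F^\ell$ is solid.

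Joining these moves gives a bridge all of whose subsets belong to solid faces. There are finitely many pairs of neighbors, so the result follows from Step 2 after we discard finitely many terms of the subsequence. $\square$

## 5 Performance of Self-Confirming Models

We first relate the loss to bid prices. Under $\theta$, the fitted policy is feasible and earns $Z(c;\theta)$. Replacing the fitted sales by the true sales changes the revenue and the $m$ excess charges by at most $(m+1)\bar r$ times the $\ell_1$ distance between the two sales vectors. Combining this with the Dual formula, we obtain

$$\operatorname{Loss}_U(\theta)\le\max_{\pi\in[0,\bar r]^m}\big(\Phi_U(\pi;\theta^*)-\Phi(\pi;\theta)\big)^++(m+1)\,\bar r\,e(\theta). \tag{Gap}$$

The first term involves all subsets of $U$, including those that are never offered. Our main theorem shows that the prediction error controls this term as well.

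**Theorem 5** *Under the assumptions of Section 1, the following statements hold.*

*(a) If $\theta$ is self-confirming, then $Z(c;\theta)=Z_{U(\theta)}(c;\theta^*)$ for all $c\ge0$. With probability one, the fitted policy satisfies the capacity constraints under the true model and earns this value.*

*(b) Let $\Theta$ be a compact set of models and let $\eta>0$. There is a constant $C$, depending on $\Theta$, $\eta$ and the problem instance, such that*

$$\operatorname{Loss}_{U_\eta(\theta)}(\theta)\le C\,e(\theta)\qquad\forall\,\theta\in\Theta .$$

*(c) If, in addition, every model in $\Theta$ satisfies $r_j>\sum_i\rho_{j,i}\,r_i$ for all $j$, then there is a constant $C$ such that $\operatorname{Loss}_N(\theta)\le C\,e(\theta)$ for all $\theta\in\Theta$.*

*Proof.* For (a), we apply Lemma 4 to the constant sequence $\theta_k=\theta$. Every subset in the resulting bridges is offered with positive probability, so it is confirmed. This includes every efficient subset, since each one has a neighbor. Theorem 3 gives $\Phi_{U(\theta)}(\cdot\,;\theta^*)=\Phi(\cdot\,;\theta)$, and the Dual formula gives the first claim. With probability one, $u(c;\theta)$ uses only confirmed subsets, which gives the second claim.

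For (b), suppose that no such constant exists. Then, there are $\theta_k\in\Theta$ with $\operatorname{Loss}_{U_\eta(\theta_k)}(\theta_k)>k\,e(\theta_k)$. Losses are bounded, so $e(\theta_k)\to0$. Passing to a subsequence, we can assume that $\theta_k\to\bar\theta\in\Theta$, that $U_\eta(\theta_k)$ is a fixed set $U$, and that the conclusion of Lemma 4 holds. By the continuity of the benefits, we have $U\subset U(\bar\theta)$.

Each subset $S$ in the bridges of Lemma 4 satisfies

$$\|P_S(\theta_k)-P_S(\theta^*)\|_1\le e(\theta_k)/\kappa .$$

Letting $k\to\infty$ shows that these bridges are confirmed for $\bar\theta$. So, Theorem 3 applies to $\bar\theta$. Given $\pi\in[0,\bar r]^m$, let $S$ be an efficient subset under $\bar\theta$ whose cell contains $\pi$. This subset appears in one of the bridges, and $\|w(\pi)\|_\infty\le m\bar r$. Therefore,

$$\Phi_U(\pi;\theta^*)\le w(\pi)^\top P_S(\theta^*)\le\Phi(\pi;\theta_k)+m\,\bar r\,e(\theta_k)/\kappa .$$

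By the Gap inequality, $\operatorname{Loss}_U(\theta_k)\le(m/\kappa+m+1)\,\bar r\,e(\theta_k)$, which is a contradiction for large $k$.

For (c), the assumption implies that $v^\circ=r$ and $I=N$ at $\pi=0$ in the proof of Lemma 1(b). Thus, $N$ is uniquely optimal near $\pi=0$ and is efficient under every model in $\Theta$. The benefits are then positive and continuous on $\Theta$, so there is $\eta>0$ with $U_\eta(\theta)=N$ throughout $\Theta$. $\square$

The condition in (c) says that it is strictly optimal to offer every product when capacity is ample. It is linear in $\rho$, so a firm that knows it to hold with some margin can impose it during estimation.

Theorem 5 does not work by identifying the model. For example, take one resource, $r_1>\cdots>r_n$, and a true model with no transitions. Let $\theta$ have the true arrival probabilities and arbitrary transitions from each product to cheaper ones. Under $\theta$, the fixed point in Lemma 1(b) is $w(\pi)^+$, so the fitted policy offers only the empty set and the subsets $\{1,\ldots,j\}$. All of these are confirmed. We obtain a family of self-confirming models with $n(n-1)/2$ free parameters, any two of which disagree on some subset $N\setminus\{j\}$.

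## 6 Repeated Estimation

We first consider exact observations. In each round, the firm picks any model that reproduces all purchase probabilities recorded so far. It runs the fitted policy long enough to record $P_S(\theta^*)$ for every subset $S$ that is offered with positive probability. The following count uses linear relations between purchase probabilities, in the spirit of Gupta and Hsu (2017).

**Theorem 6** *There are at most $n^2$ rounds in which the chosen model is not self-confirming. In every other round, the conclusion of Theorem 5(a) holds.*

*Proof.* For a model $\theta$ and a product $i$, define the nonzero linear function $\psi^\theta_i(x,t)=[(I-\rho^\top)^{-1}(t\lambda-x)]_i$ on $\mathbb R^{n+1}$, where $I$ is the identity matrix. By the uniqueness of the solution to the Balance equations, a vector $x$ supported on $S$ equals $P_S(\theta)$ if and only if $\psi^\theta_i(x,1)=0$ for all $i\in S$.

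Let $W_i$ be the span of the vectors $(P_S(\theta^*),1)$ over the recorded subsets $S$ that contain $i$. Since $\psi_i^{\theta^*}$ vanishes on $W_i$, we have $\dim W_i\le n$. The chosen model $\theta$ reproduces the records, so $\psi^\theta_i$ also vanishes on $W_i$. Hence, a subset $S$ is confirmed for $\theta$ whenever $(P_S(\theta^*),1)\in W_i$ for all $i\in S$. It follows that recording a subset that is not confirmed increases $\sum_i\dim W_i$. This sum never exceeds $n^2$. $\square$

We now turn to noisy observations. Let $\Theta$ be a compact set of candidate models that contains $\theta^*$. Before season $k$, the firm picks any $\theta_k\in\Theta$ that maximizes the likelihood of all past choices, including the decisions not to buy. It then observes an independent capacity vector $c_k$ and offers each of $\tau\ge1$ customers an independent draw from $u(c_k;\theta_k)$.

**Theorem 7** *For every fixed $\eta>0$, we have*

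$$\mathbb E\Big[\sum_{k=1}^K\operatorname{Loss}_{U_\eta(\theta_k)}(\theta_k)\Big]=O(\sqrt K\log K),$$

*where the constant depends on $\Theta$, $\eta$ and the problem instance. Under the condition in Theorem 5(c), the same bound holds for $\operatorname{Loss}_N$.*

*Proof.* By Theorem 5, it is enough to bound $\mathbb E[\sum_k e(\theta_k)]$. We use the standard Hellinger analysis of maximum likelihood; see van de Geer (2000). Let $P_{0,S}$ be the probability of no purchase and

$$h_S(\theta)=1-\sum_{j\in S\cup\{0\}}\sqrt{P_{j,S}(\theta)\,P_{j,S}(\theta^*)} .$$

We have $h_S(\theta)\in[0,1]$ and $\|P_S(\theta)-P_S(\theta^*)\|_1^2\le8h_S(\theta)$. Let $\Lambda_k(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ before season $k$, and let $\mu_{S,k}=\sum_{\ell<k}\nu_S(\theta_\ell)$.

Fix $\theta$. Given the past, the square root of the likelihood ratio for season $k$ has mean

$$\mathbb E\Big[\Big(1-\sum_Su_S(c;\theta_k)\,h_S(\theta)\Big)^\tau\Big]\le1-\sum_S\nu_S(\theta_k)\,h_S(\theta),$$

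where the expectation is over $c$. Thus, letting $X_k(\theta)=\frac12\log\Lambda_k(\theta)+\sum_S\mu_{S,k}\,h_S(\theta)$, the process $\exp X_k(\theta)$ is a nonnegative supermartingale that starts at one.

Take a $1/K$-net of $\Theta$, whose size is polynomial in $K$. By the maximal inequality and a union bound, with probability at least $1-1/K$, we have $X_k(\theta)\le O(\log K)$ for all $k$ and all points of the net. The probabilities $P_{j,S}(\theta)$ with $j\in S\cup\{0\}$ are Lipschitz and bounded away from zero on $\Theta$. So, $X_k$ is $O(K)$-Lipschitz for $k\le K$. On the same event, we therefore have $X_k(\theta)\le B$ for all $\theta\in\Theta$ and $k\le K$, where $B=O(\log K)$.

Since $\Lambda_k(\theta_k)\ge1$, this gives $h_S(\theta_k)\le(B+1)/(1+\mu_{S,k})$ for every $S$. Using Jensen's inequality and $t\le2\log(1+t)$ for $t\in[0,1]$, we get

$$\sum_{k=1}^Ke(\theta_k)^2\le8(B+1)\sum_{S\subset N}\sum_{k=1}^K\frac{\nu_S(\theta_k)}{1+\mu_{S,k}}\le2^{n+4}(B+1)\log(1+K).$$

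The Cauchy–Schwarz inequality yields $\sum_ke(\theta_k)=O(\sqrt K\log K)$ on this event. Its complement contributes $O(1)$ to the expectation. $\square$

The proof needs only the first customer of each season to receive a draw from $u(c_k;\theta_k)$, since every later customer contributes a factor with conditional mean at most one. So, the bound is unchanged if the firm alters the later offers, for example by removing products that have sold out.

## 7 Single Resource Revenue Management

The constant in Theorem 5 comes from compactness. With one resource, we can give it explicitly and compare against every product that the fitted policy ever offers.

**Theorem 8** *Let $m=1$. Assume that both $\theta$ and $\theta^*$ satisfy $\lambda_j\ge\delta$ and $\sum_i\rho_{j,i}\le1-\delta$ for all $j$, where $\delta>0$. If $U$ is the set of products that the fitted policy offers at some capacity, then*

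$$\operatorname{Loss}_U(\theta)\le\frac{12\,\bar r}{f\,\delta^4}\,e(\theta).$$

*Proof.* Distinct selected points have distinct images, so the faces of selected points in the proof of Lemma 4 have dimension at most one. As $c$ increases from zero, the selected point therefore follows edges through subsets $\varnothing=S^0,\ldots,S^p$, after which only the slack grows. By Lemma 1(c) and (d), adding a product raises the expected consumption by at least $\delta^2$. Thus, $S^\ell=S^{\ell-1}\cup\{j_\ell\}$ for some product $j_\ell$, and $U=S^p$.

The weight of $S^\ell$ varies linearly between zero and one along an adjacent edge, so $\nu_{S^\ell}(\theta)\ge f\delta^2/2$. Letting $\epsilon_\ell=\|P_{S^\ell}(\theta)-P_{S^\ell}(\theta^*)\|_1$, we get $\sum_\ell\epsilon_\ell\le2e(\theta)/(f\delta^2)$.

Let $\pi^\ell$ be the optimal dual price on edge $\ell$, and set $\pi^0=\bar r$ and $\pi^{p+1}=0$. These prices are nonincreasing in $\ell$, and $S^\ell$ is optimal under $\theta$ on $[\pi^{\ell+1},\pi^\ell]$. From here on, $v$, $d$ and $\rho$ refer to the true model. Since $S^{\ell-1}$ and $S^\ell$ tie at $\pi^\ell$ under $\theta$, Lemma 1(c) gives

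$$D:=\sum_{\ell=1}^p\big|d_{j_\ell,S^{\ell-1}}(\pi^\ell)\big|\le\sum_{\ell=1}^p\frac{\bar r\,(\epsilon_{\ell-1}+\epsilon_\ell)}{\delta}\le\frac{4\,\bar r\,e(\theta)}{f\,\delta^3}.$$

For $j\in U$, follow $d_{j,S^\ell}(\pi)$ as $\pi$ increases through these intervals. It decreases within each interval, and its jumps have total size at most $D$ by Lemma 1(c). It is within $D$ of zero right after $j$ is dropped. Hence, for $\pi\in[\pi^{\ell+1},\pi^\ell]$, we have $d_{j,S^\ell}(\pi)\ge-2D$ for $j\in S^\ell$ and $d_{j,S^\ell}(\pi)\le2D$ for $j\in U\setminus S^\ell$.

Add $2D/\delta$ to each component of $v_{S^\ell}(\pi)$. The resulting vector $v$ satisfies $v\ge\rho v$ and $v_j\ge w_j(\pi)$ for all $j\in U$. By Lemma 1(a),

$$\Phi_U(\pi;\theta^*)\le w(\pi)^\top P_{S^\ell}(\theta^*)+2D/\delta\le\Phi(\pi;\theta)+\bar r\,\epsilon_\ell+2D/\delta .$$

The result follows from the Gap inequality and $f,\delta\le1$. $\square$

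With one resource, a self-confirming model also solves the exact dynamic program. If $x$ units remain in period $t$, then the value function satisfies $V_t(x)=V_{t+1}(x)+\Phi(V_{t+1}(x)-V_{t+1}(x-1))$, where the argument of $\Phi$ is nonnegative. The proof of Theorem 5(a) shows that $\Phi(\cdot\,;\theta)=\Phi_{U(\theta)}(\cdot\,;\theta^*)$ and that the efficient subsets are confirmed. Therefore, the protection levels computed from a self-confirming model, with ties resolved in favor of efficient subsets, are optimal for the true dynamic program over $U(\theta)$.

## 8 Role of the Assumptions

Each of the following examples has one resource and a self-confirming model that makes a wrong decision. Transition probabilities that are not specified are zero.

**A product can be written off.** Let $r=(3,1)$. The true model has $\lambda=(1/4,1/4)$. The fitted model has $\lambda=(1/8,1/4)$ and $\rho_{2,1}=1/2$. It offers only $\varnothing$ and $\{1\}$, and both are confirmed. With ample capacity, it earns $3/4$, whereas the subset $\{1,2\}$ earns $1$. Thus, $U(\theta)$ cannot be replaced by $N$ in Theorem 5(a).

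**Unit consumptions matter.** Let $r=(1,3)$ and $\lambda=(1/8,1/8)$. Product 1 uses one unit of the resource and product 2 uses four units. The fitted model has no transitions, whereas the true model has $\rho_{1,2}=1/2$. The fitted policy offers $\varnothing$, $\{1\}$ and $\{1,2\}$. All three are confirmed, and both products are useful. With ample capacity, the policy earns $1/2$, whereas $\{2\}$ earns $9/16$.

**The true model must be a Markov chain.** Let $r=(10,8,6)$. Customers buy the first available product on one of the preference lists $(1)$, $(2,1)$, $(3,2)$ and $(3)$. Each list has probability $1/5$, and the remaining customers buy nothing. The fitted model has $\lambda=(1/5,1/5,2/5)$ and $\rho_{2,1}=\rho_{3,2}=1/2$. It drops products 3, 2 and 1 at bid prices 4, 6 and 10, respectively. On $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$, it predicts the sales $(2/5,0,0)$, $(1/5,2/5,0)$ and $(1/5,1/5,2/5)$, all of which are correct. However, $\{1,3\}$ earns $32/5$, whereas $\{1,2,3\}$ earns $6$ with the same consumption.

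**Capacities must vary.** Let $r=(3,1)$ and $\lambda=(1/4,1/4)$. The fitted model has no transitions, whereas the true model has $\rho_{2,1}=1/2$. If capacity is always ample, then the fitted policy offers only $\{1,2\}$, which is confirmed and earns $1$. The subset $\{1\}$ earns $9/8$.

## 9 Conclusions

A firm that follows a fitted Markov chain choice model may never learn its parameters. We showed that, when the model class is correct, consumptions are at most one unit and capacities vary widely, the firm's own sales still expose any suboptimal decision among the products that it finds useful. In this setting, deliberate experiments are needed only to revisit the products that the fitted model has written off.

Three questions remain open. For networks, we do not know whether the constant in Theorem 5 can be bounded by a polynomial in the problem size, $1/\delta$ and $1/f$, as it can for one resource. Our loss is measured in the deterministic linear program, and we have not analyzed the data generated by exact dynamic programming policies. Finally, Theorem 7 uses a global maximizer of the likelihood, and it would be useful to have the same guarantee for an estimator that is known to be efficiently computable.

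## References

Åström, K. J. and Wittenmark, B. (1973), 'On self tuning regulators', *Automatica* **9**(2), 185–199.

Bastani, H., Bayati, M. and Khosravi, K. (2021), 'Mostly exploration-free algorithms for contextual bandits', *Management Science* **67**(3), 1329–1349.

Blanchet, J., Gallego, G. and Goyal, V. (2016), 'A Markov chain approximation to choice modeling', *Operations Research* **64**(4), 886–905.

Borkar, V. and Varaiya, P. (1979), 'Adaptive control of Markov chains, I: Finite parameter set', *IEEE Transactions on Automatic Control* **24**(6), 953–957.

Cooper, W. L., Homem-de-Mello, T. and Kleywegt, A. J. (2006), 'Models of the spiral-down effect in revenue management', *Operations Research* **54**(5), 968–987.

den Boer, A. V. and Zwart, B. (2015), 'Dynamic pricing and learning with finite inventories', *Operations Research* **63**(4), 965–978.

Désir, A., Goyal, V., Segev, D. and Ye, C. (2020), 'Constrained assortment optimization under the Markov chain-based choice model', *Management Science* **66**(2), 698–721.

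Feldman, J. B. and Topaloglu, H. (2017), 'Revenue management under the Markov chain choice model', *Operations Research* **65**(5), 1322–1342.

Fudenberg, D. and Levine, D. K. (1993), 'Self-confirming equilibrium', *Econometrica* **61**(3), 523–545.

Gallego, G., Iyengar, G., Phillips, R. and Dubey, A. (2004), Managing flexible products on a network, Technical Report TR-2004-01, Columbia University.

Gallego, G. and Lu, W. (2021), An optimal greedy heuristic with minimal learning regret for the Markov chain choice model, Working paper.

Gupta, A. and Hsu, D. (2017), Parameter identification in Markov chain choice models, arXiv:1706.00729.

Keskin, N. B. and Zeevi, A. (2018), 'On incomplete learning and certainty-equivalence control', *Operations Research* **66**(4), 1136–1167.

Li, S., Luo, Q., Huang, Z. and Shi, C. (2025), 'Online learning for constrained assortment optimization under Markov chain choice model', *Operations Research* **73**(1).

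Liu, Q. and van Ryzin, G. (2008), 'On the choice-based linear programming model for network revenue management', *Manufacturing & Service Operations Management* **10**(2), 288–310.

Ma, W. (2019), Revenue-optimal deterministic auctions for multiple buyers with ordinal preferences over fixed-price items, arXiv:1909.00425.

Slivkins, A., Xu, Y. and Zuo, S. (2025), Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure, arXiv:2503.04010.

Sturt, B. (2021), The value of robust assortment optimization under ranking-based choice models, arXiv:2112.05010.

Talluri, K. and van Ryzin, G. (2004), 'Revenue management under a general discrete choice model of consumer behavior', *Management Science* **50**(1), 15–33.

van de Geer, S. (2000), *Empirical Processes in M-Estimation*, Cambridge University Press, Cambridge, UK.
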